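# LINEAR MATROID INTERSECTION WITH PRIORITY CONSTRAINTS IN RANDOMIZED SQUARE-ROOT PARALLEL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract** Two matroids on an $n$-element set are given by matrices over the rationals or over a finite field of polynomial size, and the set is divided into priority classes. We seek a common independent set with as many elements as possible in the first class, then in the second class, and so on. The known algorithms process either the classes or the augmentations one after another, and may need linearly many stages. We give a Monte Carlo algorithm that uses polynomially many processors and runs in $\tilde O(\sqrt n)$ parallel time for any number of classes. The same bound holds for linear matroid parity, and hence for rank-maximal matchings in general graphs with $n$ edges. For the intersection of two such matroids we also obtain $\tilde O(\gamma^{4/5})$ parallel time, where $\gamma$ is the size of an optimal solution. The main tool is a chain of subspaces that replaces the successive Dulmage-Mendelsohn decompositions and can be approximated for all classes at once.

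**Keywords:** Discrete optimization, matroid intersection, matroid parity, rank-maximal matching, parallel algorithm

## 1. Introduction

Suppose that the edges of a bipartite graph are divided into classes $E_1,\dots,E_k$ of decreasing priority. A matching $I$ is rank-maximal if $(|I\cap E_1|,\dots,|I\cap E_k|)$ is lexicographically maximum. Irving, Kavitha, Mehlhorn, Michail and Paluch [11] find such a matching in $k$ stages. Each stage computes a maximum matching, and a Dulmage-Mendelsohn decomposition then records what the later stages may still change.

Kamiyama [12] carried this method over to matroid intersection for $k=2$ and asked about general $k$. Huang, Kakimura and Kamiyama [10] solved the general case by a sequence of $O(k)$ unweighted problems. In all these algorithms, work on a class starts only when the preceding classes have been settled. Here we ask whether priorities really force this order of computation.

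Matching and linear matroid intersection with polynomially bounded weights can be solved in randomized polylogarithmic parallel time [16, 17]. This does not answer the question, because the weights that express priorities grow exponentially with $k$ (see [3]). One can instead treat one class at a time or perform one augmentation at a time. This takes about $\min\{k,\gamma\}$ stages, where $\gamma$ is the size of an optimal solution. Both numbers can be linear in the number $n$ of elements.

A polylogarithmic bound is not expected. If every class consists of one edge, a rank-maximal matching is the greedy matching. Finding it is complete for the class CC of comparator circuit problems, which is conjectured not to be contained in NC [6, 14]. For this special case, $\tilde O(\sqrt n)$ parallel time follows from work of Mayr and Subramanian [14] and of Feder, Megiddo and Plotkin [7]. There, each edge is accepted or rejected for good. A larger class leaves a whole family of optimal choices, and the later classes select among them.

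We obtain the square-root bound for arbitrary classes and linear matroids. The following algorithms are Monte Carlo and use polynomially many processors. The input vectors are over $\mathbb Q$ or a finite field of polynomial size.

- Linear matroid intersection and linear matroid parity with any number of priority classes can be solved in $\tilde O(\sqrt n)$ parallel time (Theorem 5.2).
- The intersection problem can also be solved in $\tilde O(\gamma^{4/5})$ parallel time (Theorem 5.3). For rank-maximal bipartite matchings, this is sublinear in the number of vertices even when the graph is dense.

We know of no published bound $O(n^{1-c})$ with $c>0$ for arbitrary classes. For matching and matroid intersection, a lexicographically optimal solution has maximum weight whenever distinct positive weights differ by a factor of at least two [3]. So our bounds for these problems also hold for weights that are arbitrary powers of two.

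Our proof first encodes the freedom left by $E_1,\dots,E_i$ as a subspace $W_i$, using the matrices of Lovász [13]. The chain of these subspaces is a fixed point of an order-reversing map that can be evaluated for all $i$ simultaneously. After $O(\sqrt n)$ iterations, we obtain a chain that satisfies the defining equations apart from $O(\sqrt n)$ superfluous linear constraints. Removing one such constraint changes each later state by at most one dimension. We show that this change can be followed through all classes in polylogarithmic time.

Several ingredients have precedents. Order-reversing iterations are standard for stable matchings [8], and the balance between many simultaneous steps and single long corrections is modelled on [14]. The pruning in Lemma 5.2 resembles basis isolation for branching programs [1]. Theorem 5.3 uses Clarkson's reweighting [5], which Assadi [2] and Quanrud [18] applied to approximate matching and matroid intersection.

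Section 2 fixes the problems and the model, and Section 3 collects known results. Section 4 introduces the chain of subspaces. Section 5 presents the algorithms, and Section 6 discusses their limits.

## 2. Preliminaries

Let $\mathbb F$ be a field and let $E$ be a set of $n$ elements. Each $e\in E$ carries two vectors $a_e,b_e\in\mathbb F^d$. A set $I\subseteq E$ is **independent** if the $2|I|$ vectors $a_e,b_e$ ($e\in I$) are linearly independent. We assume that some nonempty set is independent.

We are also given a partition $E_1,\dots,E_k$ of $E$ into nonempty classes. The **signature** of $I$ is $(|I\cap E_1|,\dots,|I\cap E_k|)$. The **priority parity problem** asks for an independent set of lexicographically maximum signature. We denote this signature by $\sigma$ and the sum of its entries by $\gamma$. Let $\rho_i$ be the maximum size of an independent subset of $E_i$, and define
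$$\rho:=\rho_1+\dots+\rho_k\le n .$$

If $a_e,b_e$ are the unit vectors of the ends of an edge $e$, the independent sets are the matchings of a graph. If the $a_e$ and the $b_e$ represent matroids $\mathbf M_1$ and $\mathbf M_2$ on disjoint sets of coordinates, the independent sets are the common independent sets of $\mathbf M_1,\mathbf M_2$. We call the latter case the **priority intersection problem**.

**Time** always means time on a PRAM with polynomially many processors. The notation $\tilde O$ hides polylogarithmic factors in the input length, and "in NC" means in deterministic time $\tilde O(1)$. Over a finite field of polynomial size, determinants, inverses, ranks and kernels can be computed in NC [4, 15]. The same therefore holds for interpolation and for sums, intersections, complements and quotients of subspaces. Shortest paths and negative cycle detection with binary lengths are in NC by repeated squaring. For a subspace $U\subseteq\mathbb F^d$, define
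$$U^\perp:=\{x\mid x^\top u=0\text{ for all }u\in U\}.$$

Candidate solutions can be checked for independence and compared in NC. Hence a constant success probability can be raised to $1-2^{-n}$ by running polynomially many copies and keeping the best output.

The input field is $\mathbb Q$ or a finite field of size polynomial in the input length. We may assume that $\mathbb F$ is finite, of polynomial size, and that
$$|\mathbb F|>10n^2. \tag{2.1}$$
For a finite field, we pass to an extension. Over $\mathbb Q$, we scale the vectors to be integral and fix an optimal solution. Its independence is witnessed by a nonzero minor with polynomially many bits. A prime chosen at random from polynomially many primes above $10n^2$ does not divide this minor, with probability at least $1/2$. Reduction modulo such a prime preserves the fixed solution and creates no new independent set.

## 3. Matroid Parity and Intersection Problems

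A matrix is **alternating** if it is skew-symmetric with zero diagonal. Its rank is the largest order of a principal submatrix with nonzero Pfaffian. For $z\in\mathbb F^E$, write $z^I:=\prod_{e\in I}z_e$.

**Theorem 3.1** ([13]). *For any finite family of pairs $a_e,b_e\in\mathbb F^{2s}$,*
$$\operatorname{Pf}\Big(\sum_e z_e(a_eb_e^\top-b_ea_e^\top)\Big)=\sum_{|J|=s}z^J\det(a_e,b_e: e\in J).$$

**Theorem 3.2** ([16]). *Let $\mathcal F$ be a nonempty family of subsets of $E$. If $\pi\in\{1,\dots,4n\}^E$ is chosen uniformly, then $\mathcal F$ has a unique member of minimum $\pi$-weight with probability at least $3/4$.*

The next result is needed only in Section 5.3. Let $B$ be a common base of two matroids with a real weight function $w$. The digraph $D(B)$ has the ground set as its vertex set. For $f\in B$ and $e\notin B$, it contains the arc $(f,e)$ if $B-f+e$ is a base of the first matroid, and the arc $(e,f)$ if $B-f+e$ is a base of the second. A vertex $f\in B$ has length $w(f)$, and a vertex $e\notin B$ has length $-w(e)$. We identify a cycle with its vertex set and write $\triangle$ for symmetric difference.

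**Theorem 3.3** ([9]; see [19, Section 41.3]). *A common base $B$ has maximum weight if and only if $D(B)$ has no negative cycle. If $C$ is a negative cycle with the fewest vertices, then $B\triangle C$ is a common base.*

## 4. Radical Chains

Let $S_1,\dots,S_k$ be alternating $d\times d$ matrices. Their **radical chain** is defined by
$$W_0:=\mathbb F^d,\qquad W_i:=W_{i-1}\cap(S_iW_{i-1})^\perp. \tag{4.1}$$
Thus $W_i$ is the radical of the form $x^\top S_iy$ on $W_{i-1}$. Its codimension in $W_{i-1}$ is even, and we denote it by $2\nu_i$.

We apply this definition to the matrices
$$S_i(z):=\sum_{e\in E_i}z_e(a_eb_e^\top-b_ea_e^\top),$$
and write $\nu(z):=(\nu_1,\dots,\nu_k)$. Applying Theorem 3.1 to principal submatrices gives
$$\operatorname{rank}S_i(z)\le2\rho_i\quad\text{for every }z. \tag{4.2}$$

In the exterior algebra of $\mathbb F^d$, define $v_I:=\bigwedge_{e\in I}(a_e\wedge b_e)$. The order of the factors is irrelevant, and $v_I\ne0$ exactly when $I$ is independent. For a nonnegative integer vector $s=(s_1,\dots,s_k)$, define
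$$\Omega_s(z):=\sum_{I\subseteq E\text{ of signature }s}z^Iv_I .$$
As a polynomial in $z$, this is nonzero exactly when some independent set has signature $s$.

Fix $z$. Let the columns of $X_i$ form a basis of a complement of $W_i$ in $W_{i-1}$, and let those of $X_{k+1}$ form a basis of $W_k$. Put $X:=(X_1\ \cdots\ X_{k+1})$, and let $y_1,\dots,y_d$ be the columns of $(X^{-1})^\top$.

**Lemma 4.1.** *For every $z\in\mathbb F^E$, the vector $\nu=\nu(z)$ is the lexicographically largest $s$ with $\Omega_s(z)\neq0$. Moreover,*
$$\Omega_\nu(z)=\Big(\prod_{i=1}^k\operatorname{Pf}(X_i^\top S_i(z)X_i)\Big)\;y_1\wedge\dots\wedge y_{2(\nu_1+\dots+\nu_k)}. \tag{4.3}$$

*Proof.* Write $S_i$ for $S_i(z)$, and put $\omega_{i,j}:=\sum_{J\subseteq E_i,\,|J|=j}z^Jv_J$. Then $\Omega_s(z)=\omega_{1,s_1}\wedge\dots\wedge\omega_{k,s_k}$. A vector $a$ has coordinates $X^\top a$ in the basis $y_1,\dots,y_d$. So Theorem 3.1 gives
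$$\omega_{i,j}=\sum_{|P|=2j}\operatorname{Pf}\big((X^\top S_iX)[P]\big)\,y_P,$$
where $[P]$ selects a principal submatrix and $y_P$ is the ordered wedge of the $y_p$ with $p\in P$.

Let $P_i$ be the set of column indices of the block $X_i$, and consider $y_{P_1\cup\dots\cup P_{i-1}}\wedge\omega_{i,j}$. Only sets $P$ avoiding the first $i-1$ blocks contribute, and the columns of $X$ indexed by such a set lie in $W_{i-1}$. If $P$ meets a block after $P_i$, one of these columns lies in $W_i$. The submatrix then has a zero row. Hence only subsets of $P_i$ contribute.

The product therefore vanishes for $j>\nu_i$. For $j=\nu_i$, it equals $\operatorname{Pf}(X_i^\top S_iX_i)\,y_{P_1\cup\dots\cup P_i}$. This is nonzero, since an alternating form is nondegenerate on a complement of its radical. Both assertions follow by induction on $i$. □

**Lemma 4.2.** *The priority parity problem can be solved with probability at least $1/2$ by two successive batches of polynomially many radical chain computations and $\tilde O(1)$ additional time. Each computation is for $S_1(z),\dots,S_k(z)$ with some $z\in\mathbb F^E$.*

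*Proof.* First choose $z$ uniformly and compute its chain. Lemma 4.1 shows that $\nu(z)$ never exceeds $\sigma$ lexicographically, and that it equals $\sigma$ exactly when $\Omega_\sigma(z)\ne0$. The polynomial $\Omega_\sigma$ is nonzero and has degree at most $n$. By (2.1) and the Schwartz-Zippel lemma [20], we have $\nu(z)=\sigma$ with probability at least $9/10$. Assume that this holds.

Find a set $K$ of $2\gamma$ rows on which $(y_1\ \cdots\ y_{2\gamma})$ is nonsingular. Let $p$ be the coordinate of $\Omega_\sigma$ indexed by $K$ in the standard basis. By (4.3), $p$ is a nonzero polynomial. Write
$$p(z)=\sum_{I\in\mathcal F}\alpha_Iz^I\qquad(\alpha_I\ne0).$$
Every member of $\mathcal F$ is an optimal solution.

One chain computation determines $p(z')^2$ at any point $z'$. If $\nu(z')\neq\sigma$, the value is zero. Otherwise (4.3) expresses it as a product of determinants.

Choose $\pi$ as in Theorem 3.2, and assume that $I^*$ is the unique lightest member of $\mathcal F$. Let $q(\tau)$ be obtained from $p^2$ by substituting $z_f=\tau^{\pi(f)}$ for all $f$. Define $q_e(\tau)$ in the same way, with $\pi(e)$ increased by one. These polynomials have degree at most $10n^2$, so by (2.1) a second batch recovers all of them by interpolation.

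The lowest term of $q$ has degree $2\pi(I^*)$. If $e\notin I^*$, the same is true of $q_e$. If $e\in I^*$, every member of $\mathcal F$ has modified weight greater than $\pi(I^*)$, so $q_e$ has no term of that degree. This identifies $I^*$. The total failure probability is at most $1/10+1/4$. □

## 5. Main Results

The recurrence (4.1) has $k$ dependent steps. Our central theorem says that they need not be performed in order.

**Theorem 5.1.** *Let $S_1,\dots,S_k$ be alternating matrices over a finite field of polynomial size, with $m:=\sum_i\operatorname{rank}S_i\ge1$. Their radical chain can be computed deterministically in $\tilde O(\sqrt m)$ time.*

### 5.1. Proof of Theorem 5.1

We separate the two occurrences of $W_{i-1}$ in (4.1) and allow extra constraints on one side. For a sequence $Z=(Z_1,\dots,Z_k)$ of subspaces of $\mathbb F^d$, the **$Z$-chain** is defined by $L_0=R_0=\mathbb F^d$ and
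$$L_i:=L_{i-1}\cap(S_iR_{i-1}+Z_i)^\perp,\qquad R_i:=R_{i-1}\cap(S_iL_{i-1})^\perp. \tag{5.1}$$
The **defect** of $Z$ is $\sum_i\dim Z_i$. If the defect is zero, then $L_i=R_i=W_i$ for all $i$, by induction.

**Lemma 5.1.** *For every integer $h\ge1$, a sequence $Z$ of defect at most $m/h$ and its $Z$-chain can be computed in $\tilde O(h)$ time.*

*Proof.* For a sequence $U=(U_0,\dots,U_k)$ of subspaces, define
$$\Phi(U)_0:=\mathbb F^d,\qquad \Phi(U)_i:=(S_1U_0+S_2U_1+\dots+S_iU_{i-1})^\perp .$$
All entries of $\Phi(U)$ can be computed simultaneously in NC, and $\Phi$ reverses entrywise inclusion.

Let every entry of $R^0$ be $\mathbb F^d$. For $t=0,\dots,h-1$, compute
$$L^t:=\Phi(R^t),\qquad R^{t+1}:=\Phi(L^t).$$
Since $R^1\subseteq R^0$ and $\Phi\circ\Phi$ preserves inclusion, we have $R^{t+1}\subseteq R^t$ for all $t$. Hence the integers
$$\varphi(t):=\sum_{i=1}^k\dim(S_iR^t_{i-1})$$
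are nonincreasing and lie between $0$ and $m$. Choose $t<h$ with $\varphi(t)-\varphi(t+1)\le m/h$.

Let $Z_i$ be a complement of $S_iR_{i-1}^{t+1}$ in $S_iR_{i-1}^t$. Then $Z$ has defect at most $m/h$, and
$$L^t_i=L^t_{i-1}\cap(S_iR^{t+1}_{i-1}+Z_i)^\perp,\qquad R^{t+1}_i=R^{t+1}_{i-1}\cap(S_iL^t_{i-1})^\perp .$$
So $(L^t,R^{t+1})$ is the $Z$-chain. □

To reduce the defect, we will compose certain nonlinear maps. A **list** from a vector space $Q$ to a vector space $Q'$ is a sequence $(A_1,\dots,A_s)$ of linear maps $Q\to Q'$ whose kernels have intersection $\{0\}$. It sends $0$ to $0$, and it sends $v\ne0$ to the first nonzero vector among $A_1v,\dots,A_sv$.

**Lemma 5.2.** *Suppose that we are given $v_0\in Q_0$ and, for $1\le i\le k$, the matrices of a list from $Q_{i-1}$ to $Q_i$. Then the successive images $v_1,\dots,v_k$ can be computed in NC.*

*Proof.* Consider a list $(A_j)$ from $Q$ to $Q'$ and a list $(A'_l)$ from $Q'$ to $Q''$. Order the products $A'_lA_j$ first by $j$ and then by $l$. For $v\ne0$, let $j$ be the first index with $A_jv\ne0$. All products with smaller $j$ vanish at $v$, and some $A'_l$ does not vanish at $A_jv$. Thus the products form a list that represents the composition.

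Now keep only those products that strictly decrease the intersection of the kernels of their predecessors. They can be identified in NC by computing ranks of prefixes, and there are at most $\dim Q$ of them. For each $v\ne0$, the first product that is nonzero at $v$ is kept. So the shortened list represents the same map.

Composing along a balanced binary tree therefore takes $O(\log k)$ NC steps, and all lists have polynomial size. We do this for every prefix in parallel and apply the results to $v_0$. □

**Lemma 5.3.** *Suppose that $Z$ has positive defect, and let $j$ be the largest index with $Z_j\ne\{0\}$. Let $Z'$ be obtained by replacing $Z_j$ with a subspace of codimension one in $Z_j$. Given $Z$, $Z'$ and the $Z$-chain, the $Z'$-chain can be computed in NC.*

*Proof.* Denote the two chains by $(L_i,R_i)$ and $(L'_i,R'_i)$. They agree for $i<j$. Moreover, $R'_j=R_j$, and $L_j$ has codimension at most one in $L'_j$. For $i\ge j$, define
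$$Q_i:=(\mathbb F^d/L_i)\oplus R_i^*,$$
where $R_i^*$ is the space of linear functionals on $R_i$. A vector $(x,\xi)\in Q_i$ is **pure** if at least one of its two components is zero. A pure vector **encodes** the pair $(L_i+\mathbb Fx,\ \ker\xi)$. From (5.1), we can compute in NC a pure vector $v_j$ encoding $(L'_j,R'_j)$.

**Claim 5.1.** *For each $i>j$, a list from $Q_{i-1}$ to $Q_i$ with the following property can be computed in NC from $S_i$ and the $Z$-chain. If a pure vector encodes $(\tilde L,\tilde R)$, then its image is pure and encodes*
$$\big(\tilde L\cap(S_i\tilde R)^\perp,\ \tilde R\cap(S_i\tilde L)^\perp\big). \tag{5.2}$$

*Proof.* Write $L,R$ for $L_{i-1},R_{i-1}$, and write $L^+,R^+$ for $L_i,R_i$. For $x\in\mathbb F^d$, define $f_x\in R^*$ by $f_x(y):=x^\top S_iy$. Since $Z_i=\{0\}$ and $S_i$ is skew-symmetric,
$$L^+=\{\ell\in L\mid f_\ell=0\},\qquad R^+=\bigcap_{\ell\in L}\ker f_\ell .$$
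Hence the functionals $f_\ell$ with $\ell\in L$ are exactly the functionals on $R$ that vanish on $R^+$.

Define a linear map $A_1\colon Q_{i-1}\to Q_i$ by
$$A_1(x,\xi):=\big(0,\ (f_x+\xi)|_{R^+}\big).$$
This does not depend on the representative of $x$ modulo $L$. If $A_1(x,\xi)=0$, then $f_x+\xi=f_\ell$ for some $\ell\in L$, which is unique modulo $L^+$. In this case, define
$$A_2(x,\xi):=(x-\ell,\ 0).$$
Adding a vector of $L$ to $x$ adds the same vector to $\ell$. So $A_2$ is well defined and linear on $\ker A_1$. It is injective there, because $x-\ell\in L^+$ implies $x\in L$ and $\xi=f_{\ell-x}=0$. Extend $A_2$ linearly to $Q_{i-1}$. Then $(A_1,A_2)$ is a list, and its matrices are computable in NC.

The zero vector encodes $(L,R)$ and its image encodes $(L^+,R^+)$, as required. Two cases remain.

First let $v=(x,0)$ with $x\notin L$. The pair (5.2) is
$$\big(\{x'\in L+\mathbb Fx\mid f_{x'}=0\},\ R^+\cap\ker f_x\big).$$
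If $f_x$ is nonzero on $R^+$, then $f_{\ell+cx}=0$ with $\ell\in L$ forces $c=0$. The first component is then $L^+$, and $A_1v\neq0$ encodes the pair. Otherwise $A_1v=0$ and $f_x=f_\ell$ for some $\ell\in L$. The pair is then $(L^++\mathbb F(x-\ell),R^+)$, which $A_2v$ encodes.

Next let $v=(0,\xi)$ with $\xi\ne0$. A functional vanishes on $\ker\xi$ exactly when it is a multiple of $\xi$. So (5.2) is
$$\big(\{\ell\in L\mid f_\ell\in\mathbb F\xi\},\ R^+\cap\ker\xi\big).$$
If $\xi$ is nonzero on $R^+$, the first component is $L^+$, and $A_1v\ne0$ encodes the pair. Otherwise $A_1v=0$ and $\xi=f_\ell$ for some $\ell\in L$. The pair is then $(L^++\mathbb F\ell,R^+)$, which $A_2v=(-\ell,0)$ encodes. □

The lists of Claim 5.1 do not depend on the unknown $Z'$-chain, so we construct all of them in parallel. Lemma 5.2 gives the successive images of $v_j$. Since $Z'_i=\{0\}$ for $i>j$, these images encode the remaining pairs $(L'_i,R'_i)$. □

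*Proof of Theorem 5.1.* Apply Lemma 5.1 with $h=\lceil\sqrt m\rceil$. The resulting defect is at most $\sqrt m$. Each application of Lemma 5.3 decreases it by one, and at defect zero we have the radical chain. □

### 5.2. Algorithm and its time complexity

Combining Lemma 4.2 with Theorem 5.1 gives the following algorithm.

**Algorithm 1**

1. Compute the radical chain at a random point. Read off the signature and the row set $K$ of Lemma 4.2.
2. Choose $\pi$ at random. In parallel, compute the radical chains at all points needed to interpolate $q$ and the $q_e$.
3. Let $c$ be the lowest degree of a term of $q$. Return the set of elements $e$ for which $q_e$ has no term of degree $c$. If $q=0$ or this set is not independent, return $\emptyset$.

**Theorem 5.2.** *Over $\mathbb Q$ or a finite field of polynomial size, the priority parity problem can be solved with probability at least $1-2^{-n}$ in $\tilde O(\sqrt\rho)$ time, and hence in $\tilde O(\sqrt n)$ time. In particular, this holds for the priority intersection problem and for rank-maximal matchings in general graphs.*

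*Proof.* By (4.2), every chain computation in Algorithm 1 has $m\le2\rho$. By Theorem 5.1, each of the two batches takes $\tilde O(\sqrt\rho)$ time. Correctness follows from Lemma 4.2 and the reductions in Section 2. □

### 5.3. Large ground sets

The bound $\sqrt n$ does not improve on $\gamma$ augmentations when $n\ge\gamma^2$. For the intersection problem, we can remove the polynomial dependence on $n$ from the time bound.

**Theorem 5.3.** *Over $\mathbb Q$ or a finite field of polynomial size, the priority intersection problem can be solved with probability at least $1-2^{-n}$ in $\tilde O(\gamma^{4/5})$ time.*

Let $r$ be the maximum size of a common independent set. An optimal solution is inclusionwise maximal, so $r\le2\gamma$. By Theorem 3.1 and the Schwartz-Zippel lemma, half the rank of $\sum_iS_i(z)$ at a random point equals $r$ with probability at least $9/10$, and it never exceeds $r$. We assume below that $r$ is known.

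Add $r$ dummy elements that are free in both matroids, and truncate both matroids to rank $r$. Let $\hat E$ be the new ground set and put $N:=|\hat E|\le2n$. Define $w(e):=(n+1)^{k-i}$ for $e\in E_i$, and give the dummies weight zero. It now suffices to find a maximum-weight common base.

**Lemma 5.4.** *Suppose that we are given $V\subseteq E$ and a common base $B$ of maximum weight among those disjoint from $V$. If some maximum-weight common base $B^*$ satisfies $|B^*\cap V|\le\Delta$, then a maximum-weight common base can be found in $\tilde O(\Delta+1)$ time.*

*Proof.* Let $w_\lambda$ be obtained from $w$ by subtracting $\lambda$ on $V$. We maintain a base $B$ that is $w_{\lambda_0}$-maximum for some $\lambda_0>0$. Initially, any sufficiently large $\lambda_0$ works.

For a closed walk $C$ in $D(B)$, let $l(C)$ be its length under $w$. Let $\delta(C)$ be its number of visits to $V\setminus B$ minus its number of visits to $V\cap B$. Its length under $w_\lambda$ is $l(C)+\lambda\delta(C)$.

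If no cycle has $l(C)<0$, we stop by Theorem 3.3. Otherwise, every such cycle has $\delta(C)>0$. Let $\lambda$ be the maximum of $-l(C)/\delta(C)$ over closed walks with at most $N$ arcs and $\delta(C)>0$. Then $0<\lambda\le\lambda_0$. Every cycle satisfies $l(C)+\lambda\delta(C)\ge0$: for $\delta(C)>0$ by the definition of $\lambda$, and for $\delta(C)\le0$ because $\lambda\le\lambda_0$. Thus $B$ is $w_\lambda$-maximum.

Choose a walk $C$ that attains the maximum and has the fewest arcs. It is a cycle, since otherwise it would split into shorter cycles of $w_\lambda$-length zero, one of which has positive $\delta$. For $\lambda'$ slightly below $\lambda$, the negative cycles under $w_{\lambda'}$ are exactly the cycles attaining the maximum. By Theorem 3.3, $B\triangle C$ is a common base. It is again $w_\lambda$-maximum, and it contains $\delta(C)\ge1$ more elements of $V$. We replace $B$ by $B\triangle C$ and repeat.

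For $\lambda>0$, the inequalities $w_\lambda(B)\ge w_\lambda(B^*)$ and $w(B)\le w(B^*)$ imply $|B\cap V|\le|B^*\cap V|$. So there are at most $\Delta$ replacements. Each is computed in NC by shortest paths in an acyclic graph of polynomial size, whose nodes record a vertex, a number of steps and a partial value of $\delta$. □

A **certificate** is a common base $B$ together with a function $u\colon B\to\mathbb Z$. An element $e\notin B$ **violates** it if $D(B)$ has arcs $(f,e)$ and $(e,g)$, possibly with $f=g$, such that
$$u(g)>u(f)+w(g)-w(e).$$
Summing the opposite inequalities shows that a cycle without violating elements has nonnegative length. By Theorem 3.3, $B$ has maximum weight among the common bases that avoid the violating elements.

**Lemma 5.5.** *There is a family $\mathcal C$ of at most $N^{3r}$ certificates with the following property. Given $H\subseteq\hat E$ and a common base $B$ of maximum weight among those contained in $H$, we can compute in NC a certificate $(B,u)\in\mathcal C$ that no element of $H$ violates.*

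*Proof.* Form a digraph on $B$. For each path $(f,e,g)$ of $D(B)$ with $e\in H\setminus B$, allowing $f=g$, include an arc from $f$ to $g$ of length $w(g)-w(e)$. By Theorem 3.3, this digraph has no negative cycle. Add a root with a zero-length arc to every vertex, and let $u$ be the distance from the root. No element of $H$ violates $(B,u)$.

A shortest-path tree determines $u$. Such a tree specifies, for each $g\in B$, either the root or a pair $(f,e)$. So over all $H$ there are at most $N^r$ choices of $B$, and at most $N^{2r}$ choices of $u$ for each $B$. □

Define
$$h:=\lceil r^{1/5}\rceil,\qquad T:=h\lceil\log_2N\rceil,\qquad s:=\lceil h(3r\ln N+\ln(8T))\rceil .$$

**Algorithm 2**

1. Set $\mu(e):=1$ for all $e\in E$.
2. For $t=1,\dots,T$, do the following.
   - Draw $s$ elements independently with probabilities proportional to $\mu$. Let $H_t$ consist of them and the dummies.
   - Solve the priority intersection problem on the sampled elements by Theorem 5.2, and complete the solution with dummies to a base $B_t$.
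   - Compute the certificate of Lemma 5.5 for $H_t$ and $B_t$. Let $V_t$ be the set of all elements violating it, and double $\mu$ on $V_t$.
3. Apply Lemma 5.4 to all pairs $(B_t,V_t)$ in parallel, allowing at most $3r/h$ replacements each. Return the nondummy elements of a base whose digraph has no negative cycle.

If any step fails, the algorithm returns $\emptyset$.

*Proof of Theorem 5.3.* By parallel repetition, each call to Theorem 5.2 fails with probability at most $1/(8T)$. Fix an iteration and a certificate in $\mathcal C$ whose violating elements have $\mu$-weight greater than $\mu(E)/h$. The sample misses all these elements with probability at most $\exp(-s/h)\le N^{-3r}/(8T)$. By a union bound, with probability at least $3/4$ all calls succeed and every iteration has $\mu(V_t)\le\mu(E)/h$ before the doubling.

In that event, the final total weight is at most $N(1+1/h)^T\le2^{3T/h}$. Hence each element belongs to at most $3T/h$ of the sets $V_t$. Fix a maximum-weight common base $B^*$. Summing over its $r$ elements shows that $|B^*\cap V_t|\le3r/h$ for some $t$. By Lemma 5.4, Step 3 returns an optimal solution.

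The running time is
$$\tilde O\big(T\sqrt s+r/h\big)=\tilde O\big(h\sqrt{hr}+r/h\big)=\tilde O(r^{4/5}).$$
Since $r\le2\gamma$, the theorem follows from the reductions in Section 2. □

## 6. Concluding Remarks

We have shown that, for linear matroids, any number of priority classes can be handled in about $\sqrt n$ dependent stages. The algorithms are randomized, and we have not tried to reduce their polynomial number of processors.

Two restrictions are essential to our proof. First, the spaces in Lemma 5.1 need not correspond to flats of the given matroids. The argument therefore does not cover matroids given only by an oracle. Second, each element contributes to exactly one entry of the objective. We obtain no bound for arbitrary weights, or for the variant that maximizes the total size before the signature. It is natural to ask whether the square-root bound survives without these restrictions, and whether the exponent $4/5$ in Theorem 5.3 can be lowered to $1/2$.
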